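\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Direct Proof of the Conductance Bounds\\ on the Stability of Blockchain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The peers of a blockchain system can keep returning to a common ledger only if their network carries blocks as fast as they are mined.
Gopalan, Sankararaman, Walid and Vishwanath modeled this by oldest-first Poisson gossip on a connected network of $N$ peers, with stationary ergodic block arrivals spread uniformly over the peers.
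They bounded the maximum stable arrival rate from both sides in terms of conductance, using monotone separable networks and an estimate for rumor spreading.

We give a short, self-contained proof of their theorem that uses neither tool.
It follows a single weighted count of the blocks that have yet to be delivered.
The same argument improves their lower bound from $\phi_H/(2\log N)$ to $\phi_H/\min\{4,2\log N\}$, where $\phi_H$ is the conductance of the network.
In this model, any growing sequence of networks with conductance bounded away from zero is therefore scalable.
\end{abstract}

\section{Introduction}

In a blockchain system, each block is created at one peer and must then be copied to all the others over links of limited bandwidth.
Blocks compete for these links, so a high mining rate can build a backlog that never clears.
The system is called \emph{stable} if the backlog clears infinitely often.

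Gopalan, Sankararaman, Walid and Vishwanath \cite{GSWV} introduced a stochastic model of this process.
Their main stability result \cite[Theorem 3]{GSWV} states that, on a connected network $H$ with $N$ peers, the system is stable at all arrival rates below a number $\mu$ with
\begin{equation}
\frac{\phi_H}{2\log N}\;\le\;\mu\;\le\;\min_{S}|S^C|\,\phi_H^{(S)}.
\label{eq:source}
\end{equation}
Here $\phi_H^{(S)}$ is the conductance of the cut $S$, and $\phi_H$ is its minimum over cuts.
Their proof checks the four axioms of a monotone separable network and invokes the saturation rule of Baccelli and Foss \cite{BF}, which rests on the subadditive ergodic theorem.
It then moves the arrivals apart in time and applies a bound on the spreading time of a single rumor \cite{Ganesh}.

We prove \eqref{eq:source} by working with the original process throughout.
Give each missing copy of block $i$ the weight $e^{-\theta i}$.
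A contact from peer $p$ to peer $q$ delivers the heaviest block that $p$ has and $q$ lacks.
These heaviest blocks control the expected total weight, because each later block is mined by $p$ with probability only $1/N$.
A cut inequality then shows that the expected total weight decays exponentially between arrivals.

\subsection{Contributions of this Paper}

\noindent\textbf{A Direct Proof} --
Under the assumptions of \cite{GSWV}, restated in Section \ref{sec:stability}, we derive \eqref{eq:source} from one counting inequality and one linear differential inequality.
The proof covers every $N\ge2$, with $\log$ the natural logarithm.
Beyond basic properties of Poisson processes, it uses only laws of large numbers, Fatou's lemma and the conditional Borel--Cantelli lemma.

\smallskip
\noindent\textbf{Stability and Scalability} --
The proof also gives $\mu\ge\phi_H/4$.
To our knowledge, no lower bound of order $\phi_H$ was previously available for general networks.
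It yields a sufficient condition for scalability, which \eqref{eq:source} cannot supply.

\subsection{Organization of this Paper}

Section \ref{sec:model} recalls the model.
Section \ref{sec:stability} states the theorem and the two lemmas behind it.
Section \ref{sec:related} compares the argument with earlier work, and Section \ref{sec:conclusion} concludes.
Appendix \ref{app:proofs} contains the whole proof.
Appendix \ref{app:dependent} extends it to miners that are not chosen independently.

\section{System Model}
\label{sec:model}

The model and definitions are those of \cite{GSWV}.
We leave out the references between blocks, since they have no effect on communication.

\subsection{Stochastic Network Model}

\noindent\textbf{Peer-to-Peer Network} --
The network $H$ is a connected undirected graph on the peers $\{1,\ldots,N\}$, where $N\ge2$, and $d(p)$ is the degree of $p$.
At time $t$, peer $p$ holds a set of blocks $B_p(t)$, with $B_p(0)=\{0\}$.
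These sets are right-continuous in $t$, and $B(t)=\bigcup_pB_p(t)$.

\smallskip
\noindent\textbf{Block Arrivals} --
Blocks $1,2,\ldots$ arrive at times $0<A_1\le A_2\le\cdots$.
At time $A_i$, block $i$ joins the set held by its \emph{miner} $p_i$.

\smallskip
\noindent\textbf{Communication Among Peers} --
Peers contact their neighbors at random times.
When $p$ contacts $q$, the least element of $B_p\setminus B_q$, if there is one, is added to $B_q$.

\subsection{Stability and Scalability}

\begin{definition}
The system is \emph{consistent} at time $t$ if the sets $B_p(t)$ all coincide.
It is \emph{stable} if, almost surely, it is consistent at infinitely many times $t$ with pairwise different sets $B(t)$.
\end{definition}

\begin{definition}
A sequence of networks of increasing size is \emph{scalable} if one positive arrival rate makes the system stable on all of them.
\end{definition}

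\section{Stability Analysis}
\label{sec:stability}

\begin{assumption}
The arrival times form a stationary ergodic point process of intensity $\lambda\in(0,\infty)$.
The miners are uniform on the peers, independently of each other and of the arrival times.
\label{as:arrivals}
\end{assumption}

\begin{assumption}
Each peer makes contacts at the points of a rate $1$ Poisson process, each time choosing a neighbor uniformly.
These processes and choices are independent of each other and of the arrivals.
\label{as:gossip}
\end{assumption}

These are Assumptions 1 and 2 of \cite{GSWV}, together with the ergodicity stipulated in Remark 1 there.
The only property of the arrival times that we use is that $A_n/n\to1/\lambda$ almost surely.
One may also read \cite{GSWV} as requiring only that all peers mine at the same intensity.
Appendix \ref{app:dependent} covers that reading.

Put $c_{pq}=1/d(p)$ if $p$ and $q$ are neighbors, and $c_{pq}=0$ otherwise.
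The contacts from $p$ to $q$ form a Poisson process of rate $c_{pq}$, independently over ordered pairs.
For a set $F$ of ordered pairs, write $c(F)=\sum_{(p,q)\in F}c_{pq}$.

\begin{definition}
A \emph{cut} is a non-empty proper subset $S$ of the peers.
The \emph{conductances} of $S$ and of $H$ are
\[
\phi_H^{(S)}=\frac{N\,c(S\times S^C)}{|S|\,|S^C|},\qquad \phi_H=\min_S\phi_H^{(S)}.
\]
\end{definition}

Let $\mu$ be the maximum rate that ensures stability.
That is, $\mu$ is the largest number such that the system is stable for every arrival process satisfying Assumption \ref{as:arrivals} with $\lambda<\mu$.
Set
\[
\nu=\frac{\phi_H}{\min\{4,\,2\log N\}}.
\]

\begin{theorem}
Let $H$ be a connected network on $N\ge2$ peers, and let Assumptions \ref{as:arrivals} and \ref{as:gossip} hold.
\begin{enumerate}
\item[(a)] If $\lambda<\nu$, the system is stable.
\item[(b)] If $\lambda>|S^C|\phi_H^{(S)}$ for some cut $S$, then almost surely the system is inconsistent at all sufficiently large times.
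\end{enumerate}
Consequently,
\[
\frac{\phi_H}{2\log N}\;\le\;\nu\;\le\;\mu\;\le\;\min_S|S^C|\,\phi_H^{(S)}.
\]
\label{thm:main}
\end{theorem}
Appendix \ref{prf:main} contains the proof.

Part (b) is the cut argument of \cite{GSWV}, applied directly to the original process.
Part (a) rests on two lemmas.
The first says that the rate of useful contacts is at least proportional to the number of pairs in which one peer has something for the other.

\begin{lemma}
For any finite sets $B_1,\ldots,B_N$, the set $U=\{(p,q):B_p\not\subseteq B_q\}$ satisfies $c(U)\ge\frac{\nu}{N}|U|$.
\label{lem:cut}
\end{lemma}
Appendix \ref{prf:cut} contains the proof.

The second concerns the weighted backlog, defined for $\theta>0$ by
\[
V(t)=\sum_{q=1}^N\ \sum_{i\in B(t)\setminus B_q(t)}e^{-\theta i}.
\]

\begin{lemma}
Fix deterministic arrival times tending to infinity, with miners and contacts as in Assumptions \ref{as:arrivals} and \ref{as:gossip}.
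Let $\alpha=\nu\theta/(1+N\theta)$.
Then, for all $t\ge0$,
\[
\E V(t)\le N\sum_{i:\,A_i\le t}e^{-\theta i-\alpha(t-A_i)}.
\]
\label{lem:decay}
\end{lemma}
Appendix \ref{prf:decay} contains the proof.

For small $\theta$, the backlog thus loses weight at an exponential rate close to $\nu\theta$.
The weight of the newest block falls at exponential rate $\lambda\theta$.
Comparing these two rates is what gives part (a).

\begin{remark}
If the peers make contacts at a common rate other than $1$, a change of time scale multiplies all the bounds by that rate.
\end{remark}

\subsection{Scalability}

Since $\nu\ge\phi_H/4$, Theorem \ref{thm:main}(a) has the following immediate consequence.

\begin{corollary}
Under Assumptions \ref{as:arrivals} and \ref{as:gossip}, a sequence $(H_k)$ of connected networks of increasing size is scalable if $\inf_k\phi_{H_k}>0$.
\end{corollary}

For example, suppose that $H$ is $d$-regular and that every cut $S$ is crossed by at least $h\min\{|S|,|S^C|\}$ links.
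Then $\phi_H\ge h/d$, so the system is stable for $\lambda<h/(4d)$, whatever the number of peers.
Regular expanders of fixed degree are therefore scalable.

On the complete network, $c(U)=|U|/(N-1)$.
Lemma \ref{lem:cut}, and with it the rest of the proof, then holds with $N/(N-1)$ in place of $\nu$.
This meets the bound in part (b) for $|S^C|=1$, so $\mu=N/(N-1)$.

\section{Related Work}
\label{sec:related}

Three lines of earlier work bear on our proof.

\smallskip
\noindent\textbf{Peer-to-Peer Networks and Gossip Algorithms} --
The logarithm in \eqref{eq:source} comes from serving one block at a time.
When $k$ peers know a rumor, another learns it at rate at least $\phi_Hk(N-k)/N$; see \cite{Ganesh}.
The mean spreading time is therefore at most $(2/\phi_H)\sum_{k<N}1/k$, with equality on the complete network.
The harmonic sum is at most $\log_2N$ but exceeds the natural logarithm of $N$.
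So this route yields the constant in \eqref{eq:source} for base $2$, whereas Theorem \ref{thm:main} also gives the stronger statement for base $e$.

\smallskip
\noindent\textbf{Queueing Theory Approaches to Blockchain Systems} --
After \cite{GSWV}, the closest work is that of Gopalan and Stolyar \cite{GS}, who call this communication rule \emph{Oldest-Useful}.
For Poisson arrivals, they use fluid limits to show that it has the largest possible stability region on symmetric complete networks.
The value $N/(N-1)$ above is thus theirs.
They also settle the case of trees, and show that the rule is not maximally stable on general directed networks with general arrival rates.
Their argument, like ours, follows the oldest undelivered blocks.

Unlike \cite{GSWV}, we never compare systems with different arrival times.
Such comparisons are delicate, because a later arrival can produce earlier consistency when the contacts are held fixed.
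For instance, take a triangle $p,q,r$ with contacts $r\to p$, $p\to q$, $r\to q$, $r\to p$, $p\to r$ at times $1,4,5,6,7$.
Let $r$ mine block $1$, and let $p$ mine block $2$ at time $3$.
The system is consistent at time $7$ if $A_1=2$, but not if $A_1=1/2$.

\smallskip
\noindent\textbf{Other Methods} --
The individual devices in our proof are familiar.
Exponential test functions are standard in drift analysis \cite{Hajek}.
Revealing the input only up to the oldest waiting packet is the principle of deferred decisions, which Gaitonde and Tardos \cite{GT} use for a different queueing system.
The first step of Lemma \ref{lem:cut} is the usual balanced splitting of an ordered list of components, known from work on sparsest cuts; see \cite{LR} for that subject.
Our use of record times is in the spirit of Loynes \cite{Loynes}.

\section{Concluding Remarks}
\label{sec:conclusion}

A single weighted backlog suffices to prove the stability bounds of \cite{GSWV} and to remove the logarithm from the lower one.
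We have not located $\mu$ between the two bounds on a general network.
Nor do we identify $\mu$ with the throughput of a saturated system, or show that every arrival process of rate above $\mu$ is unstable.
In \cite{GSWV} these last two assertions come from the quoted saturation rule and are not part of the statement of Theorem 3.
A direct treatment of them would be of interest.

\appendix

\section{Proofs from Section \ref{sec:stability}}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cut}}
\label{prf:cut}

\begin{proof}
Put $\psi=Nc(U)/\phi_H$.
We must show that $|U|\le\min\{4,2\log N\}\,\psi$.
By the definition of $\phi_H$, a set $S\times S^C$ contained in $U$ contributes at least $|S||S^C|$ to $\psi$.

Group together the peers that have equal sets, and let $K$ be a largest group, of size $k$.
List the groups in non-increasing order of $|B_p|$.
The union $S$ of any initial segment of the list satisfies $S\times S^C\subseteq U$.
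The sizes of these unions go from $0$ to $N$ in steps of at most $k$, so one of them is within $k/2$ of $N/2$.
Since $U$ is disjoint from $K\times K$, we get
\begin{equation}
|U|\le N^2-k^2\le4\psi .
\label{eq:four}
\end{equation}
This proves the lemma for $N\ge8$, where $2\log N>4$.

It remains to check the constant for $N\le7$.
If $k\ge N-1$, there are at most two groups.
Then $U$ is a disjoint union of sets of the form $S\times S^C$, so $|U|\le\psi\le(2\log N)\psi$.
Suppose that $k\le N-2$, so that $N\ge3$.
Form a graph by joining two peers when the set of one contains the set of the other.
\begin{itemize}
\item If this graph is disconnected, let $S$ be a component.
Both $S\times S^C$ and $S^C\times S$ lie in $U$.
Hence $\psi\ge2(N-1)$ and $|U|\le N(N-1)\le\frac N2\psi$.
\item If it is connected, at least $N-k$ of its edges are not inside $K$.
Each gives an ordered pair outside $U\cup(K\times K)$, and the $N-k$ pairs $(p,p)$ with $p\notin K$ also lie outside this set.
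By \eqref{eq:four} and $N+k\le2N-2$,
\[
|U|\le N^2-k^2-2(N-k)=(N^2-k^2)\Bigl(1-\frac2{N+k}\Bigr)\le\frac{4(N-2)}{N-1}\,\psi .
\]
\end{itemize}
For $N=3,4,5,6,7$, the larger of these two constants is $2,\frac83,3,\frac{16}5,\frac72$, while $2\log N$ exceeds $2.19$, $2.77$, $3.21$, $3.58$, $3.89$ respectively.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decay}}
\label{prf:decay}

\begin{proof}
Fix $t$ and drop it from the notation.
Let $J_{pq}=\min(B_p\setminus B_q)$, with $\min\emptyset=\infty$, and put $W=\sum_{p,q}e^{-\theta J_{pq}}$.
A contact from $p$ to $q$ lowers $V$ by exactly $e^{-\theta J_{pq}}$.

Lemma \ref{lem:cut}, applied to the sets $B_p\cap\{0,\ldots,j\}$, gives
$\sum_{p,q}c_{pq}\one\{J_{pq}\le j\}\ge\frac\nu N\sum_{p,q}\one\{J_{pq}\le j\}$.
Multiply by $e^{-\theta j}-e^{-\theta(j+1)}$ and sum over $j\ge1$ to obtain
\begin{equation}
\sum_{p,q}c_{pq}\,e^{-\theta J_{pq}}\ge\frac\nu N\,W .
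\label{eq:service}
\end{equation}

Next we compare $V$ with $W$.
If $p$ has mined block $i$ and $q$ lacks it, then $J_{pq}\le i$.
Separating the case $J_{pq}=i$ gives
\[
V\le W+\sum_{p,q}\sum_{i\ge1}e^{-\theta i}\,\one\{J_{pq}<i,\ p_i=p\}.
\]
Lower-numbered blocks are sent first, so the blocks below $i$ spread exactly as they would if no later block existed.
The event $\{J_{pq}<i\}$ is therefore determined by $p_1,\ldots,p_{i-1}$ and the contacts, and it is independent of $p_i$.
Since $\Prob(p_i=p)=1/N$ and $\sum_{i>j}e^{-\theta i}\le e^{-\theta j}/\theta$, it follows that
\begin{equation}
\E V\le\Bigl(1+\frac1{N\theta}\Bigr)\E W .
\label{eq:backlog}
\end{equation}

The contacts are Poisson, so between arrivals $\E V(t)$ is absolutely continuous.
By \eqref{eq:service} and \eqref{eq:backlog}, it satisfies, almost everywhere,
\[
\frac{d}{dt}\E V=-\E\sum_{p,q}c_{pq}\,e^{-\theta J_{pq}}\le-\frac\nu N\,\E W\le-\alpha\,\E V .
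\]
Thus $e^{\alpha t}\E V(t)$ starts at $0$ and does not increase between arrivals.
The arrival of block $i$ raises it by $(N-1)e^{\alpha A_i-\theta i}$.
Summing these jumps proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{prf:main}

We use the conditional Borel--Cantelli lemma \cite[Theorem 12.15]{Williams}: if $(\mathcal G_k)$ is a filtration and $E_k\in\mathcal G_{k+1}$, then infinitely many $E_k$ occur almost surely on the event $\{\sum_k\Prob(E_k\mid\mathcal G_k)=\infty\}$.

\begin{proof}[Proof of (a)]
Condition on the arrival times, which satisfy $A_n/n\to1/\lambda$.
Choose $\rho\in(\lambda,\nu)$, and then $\theta>0$ so small that $\alpha=\nu\theta/(1+N\theta)>\rho\theta$.

The sequence $A_n-n/\rho$ tends to infinity, so it reaches a new maximum at infinitely many indices $n\ge2$.
From now on, $n$ ranges over these indices.
They satisfy
\[
A_n-A_i\ge(n-i)/\rho\qquad\text{for all }i<n .
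\]
Put $t_n=A_n-1/\rho$.
Throughout $[t_n,A_n)$, the blocks that have arrived are exactly those below $n$.

Let $M(t)=\sum_q|B(t)\setminus B_q(t)|$ be the number of missing copies.
Then $M(t_n)\le e^{\theta n}V(t_n)$, and Lemma \ref{lem:decay} gives
\[
\E M(t_n)\le N\sum_{i<n}e^{\theta(n-i)-\alpha(n-i-1)/\rho}
\le Ne^{\alpha/\rho}\sum_{k\ge1}e^{-(\alpha/\rho-\theta)k}<\infty .
\]
The bound does not depend on $n$.
By Fatou's lemma, $\liminf_nM(t_n)<\infty$ almost surely.

Whenever $M>0$, some two neighbors hold different sets, because $H$ is connected.
So $M$ then drops by one at rate at least $1/N$.
Let $E_n$ be the event that the system is consistent at some time in $[t_n,A_n)$.
Let $\mathcal F_t$ be generated by the miners and by the contacts up to time $t$.
Since $M$ cannot increase during $[t_n,A_n)$,
\[
\Prob(E_n\mid\mathcal F_{t_n})\ge g(M(t_n)),\qquad\text{where }
g(m)=\Prob\bigl(\mathrm{Poisson}(1/(N\rho))\ge m\bigr)>0 .
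\]
As $M(t_n)$ takes some value infinitely often, these conditional probabilities almost surely have infinite sum.
The intervals $[t_n,A_n)$ are disjoint, so the conditional Borel--Cantelli lemma applies, and infinitely many $E_n$ occur.
Different intervals have different sets $B(t)$, so the system is stable.
\end{proof}

\begin{proof}[Proof of (b) and of the bounds on $\mu$]
If the system is consistent at time $t$, each block mined in $S$ by then has used its own contact from $S$ to $S^C$.
Almost surely, there are $\lambda|S|t/N+o(t)$ such blocks and $c(S\times S^C)\,t+o(t)$ such contacts.
Consistency therefore fails for all large $t$ when
\[
\lambda>\frac{N\,c(S\times S^C)}{|S|}=|S^C|\,\phi_H^{(S)} .
\]
Part (a) gives $\mu\ge\nu$, and part (b), applied to Poisson arrivals, gives the upper bound on $\mu$.
\end{proof}

\section{Dependent Miners}
\label{app:dependent}

Theorem \ref{thm:main} remains true if Assumption \ref{as:arrivals} is weakened as follows: the arrival process, marked by its miners, is stationary and ergodic, and each peer mines at intensity $\lambda/N$.

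\begin{proof}
Part (b) is unchanged.
In part (a), independence of the miners was used only for \eqref{eq:backlog}.
We recover a version of that inequality by renumbering the blocks.

Fix $\lambda'\in(\lambda,\nu)$.
For an integer $b\ge1$, divide time into slots of length $Nb/\lambda'$.
Call a slot \emph{bad} if some peer mines more than $b$ blocks in it.
Each slot that is not bad forms one \emph{round}.
A bad slot with $Z$ blocks is split into $\lceil Z/b\rceil$ rounds of at most $b$ consecutive blocks.
A slot with $Z$ blocks thus has at most $(Z/b)\one\{\text{bad}\}$ rounds beyond its first.

By the ergodic theorem, each peer's count in a slot, divided by $b$, tends to $\lambda/\lambda'<1$ in $L^1$ as $b\to\infty$.
Hence $\E[(Z/b)\one\{\text{bad}\}]\to0$.
By the same theorem, the long-run number $\eta_b$ of extra rounds per slot exists almost surely, and $\E\eta_b\to0$.
Fatou's lemma gives $\liminf_b\eta_b=0$ almost surely.
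Condition on the marked arrival process and choose $b$ with $(1+\eta_b)\lambda'<\nu$.

Renumber the blocks of the $r$-th round, in order, by integers in $((r-1)Nb,\,rNb]$.
This preserves the dynamics, which depend only on the order of the blocks.
Along the numbers in use, $\limsup n/A_n\le(1+\eta_b)\lambda'$.
Each peer mines at most $b$ blocks per round, so for all $p$ and $j$,
\[
\sum_{i\ge j:\ p_i=p}e^{-\theta i}\le e^{-\theta j}\Bigl(b+b\sum_{k\ge0}e^{-\theta Nbk}\Bigr)\le\Bigl(2b+\frac1{N\theta}\Bigr)e^{-\theta j}.
\]
Taking $j=J_{pq}$ and summing over $p,q$ gives $V\le(2b+\frac1{N\theta})W$, which replaces \eqref{eq:backlog}.
Lemma \ref{lem:decay} therefore holds with $\alpha=\nu\theta/(1+2bN\theta)$.
Choose $\rho$ strictly between $(1+\eta_b)\lambda'$ and $\nu$, and $\theta$ so small that $\alpha>\rho\theta$.
The proof of part (a) now applies, with indices restricted to the numbers in use and $n$ not the first of them.
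\end{proof}

\end{document}
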